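# Exact Computation and Uncomputable Convergence Rates in Surplus-Based Averaging on Periodic Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The surplus-based algorithm of Cai and Ishii averages over time-varying digraphs by means of a one-sided switch at each agent. We ask which dynamics, and which convergence rates, can be produced by the choice of topology alone. Set all weights to $1/q$ for an integer $q\ge4$. We show that every bias-free ReLU network that has coefficients in $\mathbb Z[1/q]$ and shrinks the maximum norm by a fixed factor is iterated exactly by the algorithm, on a suitable periodic sequence of digraphs. We deduce that, for each $n\ge4q+56$, the worst-case convergence factors per period on $n$ agents are precisely the upper semicomputable numbers in $(0,1)$. In particular, 72 agents with weights $1/4$ can have an uncomputable convergence factor, and no algorithm distinguishes factors near 0 from factors near 1.

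## I. Introduction

In average consensus, $n$ agents hold real numbers and seek their mean by exchanging messages with neighbors. When the links are directed and unbalanced, local averaging changes the sum of the states. Cai and Ishii [2] compensate for this by recording each change in a "surplus" variable. For time-varying topologies they added a switch [1]: an agent may move down toward its neighbors, but may move up only by spending surplus. The smallest state is then monotone, which leads to convergence under joint strong connectivity.

The speed of this algorithm was left for future study in [1]. The basic time-varying case is that of the example there, in which a finite list of digraphs is repeated and all weights equal $1/4$. For a linear algorithm with rational periodic weights, the error factor per period is the modulus of an eigenvalue of a rational matrix, and hence algebraic. The same holds for push-sum [3]; see [4], [5] for rate bounds in other settings. It is natural to ask which numbers replace these eigenvalues once the switch is present.

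Our main contribution is a complete answer for periodic networks with sufficiently many agents. The possible factors are exactly the numbers in $(0,1)$ that an algorithm can approximate from above (Theorem 2). This follows from an emulation result (Theorem 1). With every weight fixed at $1/q$, the sequence of digraphs acts as a program that the agents execute without error. We also control every trajectory, as a worst-case rate requires.

The closest work on multi-agent systems is due to Chazelle [6], who proved that influence systems are Turing-complete. There the matrices, and the rules by which the state selects the graph, are designed for the purpose. Piecewise affine maps and neural networks with freely chosen coefficients also simulate Turing machines [7], [8], [10], and global stability is undecidable for saturated linear systems [9]. Here the update rule and its coefficients are given, and the topology does not depend on the state. Moreover, computational power does not by itself make rates uncomputable. The speed and entropy of one-tape Turing machines are computable [14], although entropy is not computable for two tapes [13].

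Several ingredients are borrowed. Signed quantities are represented by two agents, as in [6], and stacks by real numbers, as in [7], [8]. The recursion in Lemma 4 follows an idea of Hooper [11]. The form of Theorem 2, and the device of rejecting runs in which a frequency is too high, come from the work of Hochman and Meyerovitch on entropy [12]. What is new is the construction inside the surplus-based algorithm, in Lemmas 2 and 3.

Section II formulates the problem, and Section III develops exact arithmetic on the agents' states. Sections IV and V prove the two theorems. Section VI gives an example, and Section VII concludes.

## II. Convergence Rate Problem

An edge $j\to i$ means that $j$ sends to $i$, and there are no self-loops. Write $\mathcal N_i^+$ and $\mathcal N_i^-$ for the current in- and out-neighbors of $i$. Let $y_+=\max(y,0)$, and let $\|\cdot\|$ be the maximum norm. One step of the algorithm of [1] is

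$$
\begin{aligned}
g_i&=\Big(\sum_{j\in\mathcal N_i^+}a_{ij}(x_i-x_j)\Big)_+,\\
x_i'&=x_i-g_i+\epsilon_is_i,\\
s_i'&=\Big(1-\epsilon_i-\sum_{j\in\mathcal N_i^-}b_{ij}\Big)s_i+\sum_{j\in\mathcal N_i^+}b_{ji}s_j+g_i .
\end{aligned}\tag{1}
$$

The parameters are positive, with $\sum_ja_{ij}<1$ and $\epsilon_i+\sum_jb_{ij}<1$. Agent $i$ is *idle* if the sum defining $g_i$ is negative, and *active* if it is positive.

By *weights $1/q$* we mean $a_{ij}=b_{ij}=\epsilon_i=1/q$, where $q\ge4$ is an integer. A digraph is then admissible if its in-degrees are at most $q-1$ and its out-degrees at most $q-2$. A *word* is a finite sequence of admissible digraphs.

A *periodic network* repeats a list of $K$ digraphs whose union is strongly connected, with rational parameters of period $K$. We do not require $K$ to be the least period.

As in [1], we consider all configurations $\xi=(x,s)$ with $s\ge0$. The algorithm preserves $s\ge0$ and $x_a=\mathbf 1^T(x+s)/n$, and never decreases $\min_ix_i$ [1, Lemma 1]. Hence

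$$W(\xi)=\sum_i\big(x_i+s_i-\min_jx_j\big)$$

is non-increasing. It satisfies $W/n\le\|(x,s)-(x_a\mathbf 1,0)\|\le W$. We write $W_k$ for its value at time $kK$.

**Definition 1.** The *convergence factor* of a periodic network is
$$\rho=\sup_{\xi(0)}\ \limsup_{k\to\infty}W_k^{1/k}.$$

*Problem:* Determine the possible values of $\rho$, and whether $\rho$ can be approximated from the network.

The update commutes with adding a constant to all states and with positive scaling. If $W(\xi)>0$, its *normalization* is $\hat\xi=(x-\mathbf 1\min_jx_j,\ s)/W(\xi)$. Let
$$\Delta=\{\xi\ge0:\mathbf 1^T(x+s)=1\},\qquad \mathcal S=\{\xi\in\Delta:\min_jx_j=0\}.$$
The set $\Delta$ is invariant, and $W=1-n\min_jx_j$ on it. Normalization is Lipschitz on $\Delta\cap\{W\ge1/4\}$.

A real number is *upper semicomputable* if it is the limit of a computable non-increasing sequence of rationals. Some such numbers are not computable.

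**Lemma 1.** For every periodic network, $\rho$ is an upper semicomputable number in $(0,1)$.

*Proof.* Let $\Phi$ be the period map and $A_k=\max_{\mathcal S}W\circ\Phi^k$. This sequence is submultiplicative, so $\rho\le\lim A_k^{1/k}=\inf A_k^{1/k}$.

If $\lambda>\rho$, every $\xi\in\mathcal S$ has some $k\ge1$ with $W(\Phi^k\xi)<\lambda^k$. By continuity and compactness, these $k$ can be chosen bounded. Concatenating such stretches gives $A_k=O(\lambda^k)$. Thus $\rho=\inf A_k^{1/k}$. Each $A_k$ is found by finitely many rational linear programs, so $\rho$ is upper semicomputable.

By [1, Lemma 4], a positive $W$ strictly decreases within a fixed number of steps. Hence some $A_k<1$, and $\rho<1$. Finally, (1) gives $s_i'\ge cs_i$ for a constant $c>0$, so $\rho>0$. ∎

## III. Computing With the Surplus-Based Algorithm

From now on the weights are $1/q$, and $\mathbb D=\mathbb Z[1/q]$. A *program* with $R$ registers is a finite list of instructions
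$$X_t\leftarrow0,\qquad X_t\leftarrow X_t\pm(\ell(X))_+,\tag{2}$$
where $\ell$ is a linear form over $\mathbb D$. It *computes* $f:\mathbb R^m\to\mathbb R^m$ if it takes $(d,0)\in\mathbb R^R$ to $(f(d),0)$. Since $y=y_+-(-y)_+$, every bias-free ReLU network over $\mathbb D$ is computed by a program.

Fix such a program, and let $n\ge2R+4q+4$. Form $R+6$ *pairs* of agents $p=(p^+,p^-)$, and put
$$X_p=x_{p^+}-x_{p^-},\qquad Y_p=s_{p^+}-s_{p^-}.$$
Pairs $1,\dots,R$ are the registers. The others are pair $0$, three scratch pairs, and two helpers $h,h'$. We call $0,\dots,m$ the *data pairs*, and write $u=X_0$ and $d=(X_1,\dots,X_m)$. A configuration is *clean* if every $Y_p$ is zero.

The remaining agents are *singles*. Among them choose two disjoint *teams*, each with one *ceiling*, $q-2$ *low agents*, and $q-3$ *sinks*. Let $\xi^*=(x^*,0)\in\mathcal S$ have state $1/2$ at the two ceilings and $0$ elsewhere. These roles serve only to describe the digraphs. Every agent runs (1).

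For $\sigma=\pm1$, a *link* $p\Rightarrow\sigma t$ consists of the edges $p^\pm\to t^\pm$ if $\sigma=1$, and $p^\pm\to t^\mp$ if $\sigma=-1$. The surplus it carries contributes $\sigma Y_p/q$ to $Y_t'$.

To *open* $p$, join its members in both directions. Then add edges from both members to enough sinks of one team that their out-degree, counting any outgoing link, is $q-2$. Each member now keeps $1/q$ of its surplus and passes $1/q$ to its partner, so the old $Y_p$ cancels from $Y_p'$. We use two moves.

- **Flush$(p)$.** Open $p$ and add edges from the team's ceiling to both members. If both are idle, then
$$X_p'=X_p+Y_p/q,\qquad Y_p'=\sum_{l\Rightarrow\sigma p}\sigma Y_l/q.\tag{3}$$
- **Swap$(p)$.** Open $p$ and add edges from all low agents of the team to both members. If both are active, then $g_{p^+}-g_{p^-}=(2+q-2)X_p/q=X_p$, and so
$$X_p'=Y_p/q,\qquad Y_p'=X_p.\tag{4}$$

Simultaneous moves use different teams. A digraph contains only the edges specified for it.

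**Lemma 2.** For every $\eta'>0$, there are $\eta>0$ and a word with the following property. It takes every $\xi\in\Delta$ with $\|\xi-\xi^*\|\le\eta$ to a clean configuration within $\eta'$ of $\xi^*$, in which $d=f(\tilde d)$ and $u=\|d\|$. In terms of the initial values, $|\tilde d_p|\le|X_p|+|Y_p|$, and $\tilde d_p=X_p$ whenever $Y_p=0$.

*Proof.* Consider an operation on the vector $X$, possibly leaving some entries unspecified. Call it *realizable* if, for every $\eta'>0$, some word performs it on all clean configurations in a neighborhood of $\xi^*$ in $\Delta$, ending clean and within $\eta'$ of $\xi^*$. Compositions of realizable operations are realizable, by choosing the words from last to first.

*Step 1: Charging.* To *charge* a pair, let a ceiling hear one low agent for one step, and apply $T$ empty digraphs. Then let the ceiling send to both members for one step, and apply one more empty digraph. Two pairs can be charged in parallel.

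Each word in Step 2 begins with charging. Consider its *nominal* trajectory, which starts at $\xi^*$. After the $T$ empty digraphs, a ceiling that was used has surplus $\beta=(1-1/q)^T/(2q)$ and state $1/2-\beta$. Ceilings have no further in-edges. For large $T$, the following therefore hold from then on.

- The nominal configuration stays within $2\beta$ of $\xi^*$.
- Every agent that hears a ceiling is idle.
- Once charged, an agent keeps a positive state, because $x_i'\ge x_i/q$ on $\Delta$.
- Any agent other than a ceiling that has not yet had an in-edge has state $0$.

Idleness and activity are strict inequalities. It thus suffices to verify them on the nominal trajectory, since they then hold for all nearby initial configurations. In particular, charging preserves $X$ and cleanness, and (3) applies to every Flush.

*Step 2: Three realizable operations.*

(a) *Erasure.* Charge two pairs $p,t$. Apply the following four digraphs: Swap both; Flush both, with links $p\Rightarrow\sigma t$ and $t\Rightarrow\sigma p$; Swap both; Flush both. Nominally, partners have equal positive states and the low agents are at $0$, so (4) applies. The values of $p$ evolve as
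$$
(X_p,0)\to(0,X_p)\to\Big(\frac{X_p}q,\frac{\sigma X_t}q\Big)\to\Big(\frac{\sigma X_t}{q^2},\frac{X_p}q\Big)\to\Big(\frac{X_p+\sigma X_t}{q^2},0\Big),
$$
and those of $t$ symmetrically. Running this with $\sigma=1$ makes the two values equal. Running it again with $\sigma=-1$ makes both exactly zero. Taking $t=h'$, we can erase any other pair.

(b) *Addition.* Let $l,t$ be distinct pairs other than the helpers. By (a), assume $X_h=0$. Charge $h$ and apply three digraphs: the link $l\Rightarrow h$; Flush$(h)$ with the link $h\Rightarrow-\sigma t$; Flush$(t)$.

In the first, the members of $h$ are active, since nominally they are positive and those of $l$ are at $0$. This gives $Y_h=-X_l/q$. In the second, the members of $t$ are idle, and $Y_t=\sigma X_l/q^2$. The third leaves a clean configuration with
$$X_t\leftarrow X_t+\sigma X_l/q^3.$$
Apart from $X_t$, only $X_h$ has changed.

(c) *Positive part.* Charge $l$. In the first digraph, join the members of $l$ in both directions, and let a ceiling $c$ send to $l^-$ and $h^-$. These two agents are idle, while $g_{l^+}=(X_l)_+/q$. Hence
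$$Y_l'=\big((X_l)_+-s_c\big)/q,\qquad Y_h'=-s_c/q.$$
Next apply Flush$(l)$ and Flush$(h)$, with links $l\Rightarrow\sigma t$ and $h\Rightarrow-\sigma t$. The members of $t$ are idle, since nominally they are at $0$ and hear a charged agent. The unknown $s_c$ cancels. A final Flush$(t)$ leaves a clean configuration with
$$X_t\leftarrow X_t+\sigma(X_l)_+/q^3.$$
The new values of $X_l$ and $X_h$ are unspecified.

*Step 3: The program.* Every element of $\mathbb D$ has the form $j/q^{3k}$ with $k\ge1$. We can add this multiple of a register to another pair by (a) and (b): pass the value $k-1$ times through two alternating scratch pairs, and then add it $|j|$ times with the appropriate sign. In this way we form $q^3\ell(X)$ in the third scratch pair, and (c) then performs (2).

We can therefore erase all pairs except $1,\dots,m$ and run the program. The instructions $X_0\leftarrow X_0+(\pm X_p-X_0)_+$, for $1\le p\le m$ and both signs, then give $u=\|d\|$.

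Finally, precede this word by Flush$(p)$ for each pair in turn. This prefix fixes $\xi^*$. Near $\xi^*$ it makes the configuration clean, never increases $|X_p|+|Y_p|$, and preserves $X_p$ if $Y_p=0$. ∎

## IV. Emulation Result and Proof

Write $d_k$ and $u_k$ for the values of $d$ and $u$ at time $kK$.

**Theorem 1.** Let $q\ge4$ be an integer, and let $f$ be computed by a program with $R$ registers. Suppose that $\|f(d)\|\le\lambda\|d\|$ for all $d$, with a rational $\lambda<1$. For every $n\ge2R+4q+4$, one can construct a periodic network of $n$ agents with weights $1/q$, and a constant $C$, such that:

(i) For every $d$, there is an initial configuration with $s(0)=0$ for which $d_k=f^k(d)$ for all $k$.

(ii) Every trajectory either satisfies $W_{k+1}\le W_k/2$ for all $k$, or satisfies, for all sufficiently large $k$,
$$d_{k+1}=f(d_k),\qquad W_{k+1}\le\tfrac{63}{64}W_k+C\|d_k\|.\tag{5}$$

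The word of Lemma 2 cannot simply be repeated, because $\eta$ may be far smaller than $\eta'$. We need a second word that restores the shape of $\xi^*$ at a smaller scale without disturbing the data. It must also shrink $W$ quickly when the data are small, and slowly otherwise.

**Lemma 3.** For every $\gamma\in(3/4,1)$ there is $\eta'>0$ with the following property. For every $\eta>0$, there are $\kappa,C>0$ and a word with strongly connected union whose action $\xi\mapsto\xi'$ on $\mathcal S$ satisfies:

(a) If $W(\xi')\ge1/2$, then $\|\hat\xi'-\xi^*\|\le\eta$.

Suppose further that $\xi$ is *good*, meaning that it is clean, $\|\xi-\xi^*\|\le\eta'$, and $u=\|d\|$. Then:

(b) $3/4\le W(\xi')\le63/64+Cu$, and $W(\xi')\ge\gamma$ if $u\ge\kappa/2$.

(c) If $u\le\kappa$, every data pair has $X_p'=X_p$ and $Y_p'=0$. If $u>\kappa$, every data pair has $|X_p'|+|Y_p'|\le u/\gamma$.

We first derive the theorem, and then prove the lemma.

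*Proof of Theorem 1.* Choose a rational $\gamma\in(3/4,1)$ with $\gamma^3>\lambda$, and take $\eta'$ from Lemma 3. Apply Lemma 2 with an output tolerance so small that its outputs have $W\ge\gamma$ and normalizations within $\eta'$ of $\xi^*$. This gives $\eta$ and a word $w_2$. For this $\eta$, Lemma 3 gives a word $w_1$. One period consists of $w_1$ followed by $w_2$. Call any configuration good if its normalization is good.

If $W_{k+1}>W_k/2$, then (a) applies in that period, and the period ends in a good configuration. By (b), all later periods do too. For these periods put $r_k=u_k/W_k$.

If $r_k\ge\kappa/2$, then $u_{k+1}\le\lambda u_k/\gamma$ and $W_{k+1}\ge\gamma^2W_k$. Hence $r_{k+1}\le(\lambda/\gamma^3)r_k$. If $r_k<\kappa/2$, then $u_{k+1}\le u_k$ and $W_{k+1}\ge\frac34\gamma W_k\ge W_k/2$. Hence $r_{k+1}\le\kappa$.

Thus $r_k$ eventually enters $[0,\kappa]$ and remains there. Parts (b) and (c), together with Lemma 2, now give (5).

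For (i), set $u=\|d\|$ and put $x_{p^\pm}=(\pm X_p)_+$ on the data pairs. Give the ceilings a large common state, and set everything else to zero. This configuration is good and has $r_0\le\kappa$, so (5) holds from the start.

All tolerances and lengths in Lemmas 2 and 3 can be computed from rational margins, Lipschitz constants and geometric decay rates. The construction is therefore effective. ∎

*Proof of Lemma 3.* We describe an ideal procedure made of limits of words, and then replace it by a finite word.

*Step 1: Pouring.* Repeating the empty digraph converges uniformly on $\Delta$ to $(x,s)\mapsto(x+s,0)$. We call this *absorption*.

Let $I,J$ be disjoint sets of one or two agents, neither containing $i$, and let $\bar x_I$ be the mean state in $I$. The operation $\mathrm{Pour}(i;I;J)$ takes $(x_i-\bar x_I)_+$ from $i$ and divides it equally among $J$. On $\Delta\cap\{s=0\}$, it is the uniform limit as $T\to\infty$ of the following word: $T$ copies of the digraph $I\to i\to J$, then $T$ empty digraphs.

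Indeed, the agents of $I$ do not move. If $y=x_i-\bar x_I\le0$, agent $i$ sends nothing. Otherwise $(y,s_i)$ evolves by
$$\begin{pmatrix}1-|I|/q&1/q\\ |I|/q&1-(1+|J|)/q\end{pmatrix}.$$
This matrix is positive and has column sums $1$ and $1-|J|/q$, so its spectral radius is below $1$. The agents of $J$ receive equal amounts and send nothing, and the empty digraphs absorb their surpluses.

The same argument covers simultaneous pours from both members of a pair. It also shows that the limit is unaffected by extra edges from agents without in-edges to agents without out-edges. Whenever $I$ is one member of a pair, $J$ will be one single, and we add an edge from the other member to that single.

*Step 2: The ideal procedure.* Let $c,c'$ be the ceilings. Choose six other singles $o,\mu,v_1,\dots,v_4$. Write
$$\mathrm{Move}(i;J)=\mathrm{Pour}(i;o;J),$$
and let $\mathrm{Cap}(p)$ denote the simultaneous operations $\mathrm{Pour}(p^\pm;\mu;c)$. Choose negative powers of two $\theta_1\le\theta$ with
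$$1/32<n\theta\le1/16,\qquad n\theta_1\le(1-\gamma)/4,$$
and put $\eta'=\theta_1/16$. The positive integers $N_1,N_2$ are fixed below.

*Stage 1.* Absorb. For each $i\ne o$, apply $\mathrm{Pour}(o;i;j)$ with a single $j\ne o,i$. Only $o$ loses mass, so it ends with the minimum state.

Let $\bar W$ be the present value of $W$. If $\bar W=0$, nothing moves again. Otherwise define *heights* by subtracting the present state of $o$ and dividing by $\bar W$. Heights remain nonnegative and sum to $1$. Until the last two pours, $o$ stays at height $0$, so a Move transfers an agent's entire height.

We use two routines, which start and end with $v_1,v_2$ at height $0$.

- To *load* an empty single $j$ with a fraction $2^{-k}$ of the height of $c$, apply $\mathrm{Move}(c;\{j,v_1\})$ and $\mathrm{Move}(v_1;c)$. Then repeat $\mathrm{Move}(j;\{c,v_1\})$, $\mathrm{Move}(v_1;j)$ a total of $k-1$ times.
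- To *assign* to a single $j$ the positive part of the difference between the mean heights of $I$ and $I'$, apply
$$\mathrm{Move}(c;v_1),\ \mathrm{Pour}(v_1;I;c),\ \mathrm{Pour}(v_1;I';v_2),\ \mathrm{Move}(v_1;c),\ \mathrm{Move}(j;c),\ \mathrm{Move}(v_2;j).$$
This is valid when $I,I'$ avoid $c,v_1,v_2$ and $c$ is at least as high as the mean of $I$.

*Stage 2.* Move every single other than $o,c$ into $c$. Load $\mu$ with the fraction $\theta$, cap every pair, and move $\mu$ into $c$. All members of pairs now have height at most $\theta$, so $c$ has height at least $15/16$.

*Stage 3.* Load $\mu$ with the fraction $\theta_1$, and then $v_3$ with the fraction $\theta$. Assign to $v_4$ the positive part $\bar u$ of the height difference in pair $0$. By $N_2$ assignments, repeatedly replace the height of $v_3$ by its excess over that of $v_4$. Move $v_4$ into $c$ and $v_3$ into $\mu$. The height of $\mu$ is now
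$$\zeta=\theta_1A+(\theta A'-N_2\bar u)_+\le2\theta,\qquad A,A'\in[7/8,1].\tag{6}$$

*Stage 4.* For each pair $p$, apply $\mathrm{Cap}(p)$ and then repeat the following round $N_1$ times:

1. Assign to $v_3$ the difference between $\zeta$ and the mean height of $p$.
2. Apply $\mathrm{Move}(v_3;p)$, with extra edges $c\to p^\pm$.
3. Apply $\mathrm{Cap}(p)$.

In Stages 3 and 4, between routines, all agents except $c$ have height at most $3\theta$. Thus $c$ has height at least $13/16$, and all assignments are valid.

Let $\Gamma$ be the sum of the two members' gaps below $\zeta$ after a cap. The next round raises each member by $\Gamma/4$, and the larger gap is at least $\Gamma/2$. The new sum is therefore at most $3\Gamma/4$. At the end, every gap is at most $\omega=(3/4)^{N_1}$.

*Stage 5.* For each single $j\ne c,o,\mu$, apply $\mathrm{Move}(c;j)$ and $\mathrm{Pour}(j;\mu;c)$. Finish with $\mathrm{Pour}(c;\mu;o)$ and $\mathrm{Pour}(o;\mu;\{c,c'\})$.

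The ceilings are now equal, and all other singles have height $\zeta$. The height vector is within $n\omega$ of $\zeta\mathbf 1+(1-n\zeta)x^*$, where $n\zeta\le1/8$. The final value $W'$ of $W$ satisfies
$$\bar W(1-n\zeta)\le W'\le\bar W(1-n\zeta+n\omega).\tag{7}$$
Choose $N_1$ so that $n\omega\le1/128$ and the normalized output, when $\bar W>0$, is within $\eta/2$ of $\xi^*$. Then set
$$\kappa=2^{-N_1}\theta_1/4,\qquad N_2=\lceil2\theta/\kappa\rceil,\qquad C=2nN_2.$$

*Step 3: Good configurations.* Suppose that $\xi$ is good. Stage 1 preserves every $X_p$ and gives $\bar W\ge1-2n\eta'\ge127/128$. Members of pairs then have height at most $4\eta'=\theta_1/4$. In Stage 2 the height of $\mu$ is at least $\theta/2$, so the members lie at least $\kappa$ below it and the caps do nothing. Hence $u\le\bar u\le2u$.

By (6) and (7),
$$\tfrac{127}{128}\cdot\tfrac78\le W'\le1-\tfrac5{256}+Cu.$$
If $u\ge\kappa/2$, then $\zeta\le\theta_1$, and so $W'\ge(1+\gamma)/2$. Thus the ideal procedure satisfies (b) with uniform positive margins. It also never increases $|X_p|$, because it changes a pair only by equal additions or by truncation at a common level.

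Now suppose that $u\le\kappa$. At the start of Stage 4, the mean height of a data pair is at least $\theta_1/2$ below $\zeta$. As long as the caps do nothing, each round halves this gap, which therefore stays at least $2\kappa$. Each member is within $\kappa$ of the mean. By induction, both members are at least $\kappa$ below $\mu$ in height at every cap.

*Step 4: A finite word.* Replace each ideal operation by a word from Step 1, choosing the lengths from last to first. Every finite word is Lipschitz. For any $\tau>0$, we can therefore arrange two properties, uniformly in $\xi$:

- The final configuration is within $\tau$ of the ideal one.
- Throughout each block, the trajectory is within $\tau$ of the trajectory of that block started from the ideal configuration.

For small $\tau$, the first property gives (b) and the second assertion of (c). It also gives (a), because $W(\xi')\ge1/2$ forces $W'\ge1/4$.

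It remains to prove the exact assertion of (c). In every digraph used, the members of a pair have the same in-neighbors and the same out-degree. Thus $X_p$ and $Y_p=0$ are preserved as long as $g_{p^\pm}=0$. Members have in-neighbors only during caps and during $\mathrm{Move}(v_3;p)$. During a cap, the members of a data pair are idle when $\tau<\kappa/8$, by Step 3. During the Move, they hear $v_3$ and $c$. In the comparison trajectory these have heights at least $0$ and $13/16$, while the members have heights at most $3\theta$. So the members are idle there too.

Finally, every agent other than $o$ sends to $o$ in Stage 1. Agent $o$ sends to $c$, and $c$ sends to every other agent at some time. The union digraph is therefore strongly connected. ∎

## V. Convergence Rate Result and Proof

**Theorem 2.** Fix integers $q\ge4$ and $n\ge4q+56$, and consider periodic networks of $n$ agents with weights $1/q$.

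(i) A real number is the convergence factor of such a network if and only if it is upper semicomputable and lies in $(0,1)$. The network can be chosen so that the factor is attained from an initial configuration with $s(0)=0$.

(ii) Let $0<\delta<1/2$. No algorithm, given such a network with either $\rho<\delta$ or $\rho>1-\delta$, decides which is the case.

By Lemma 1, allowing other rational periodic parameters or more agents produces no further factors. Some of the factors are uncomputable, and then so is the rate per step, $\rho^{1/K}$.

The proof uses a map with a prescribed decay rate.

**Lemma 4.** Let $\lambda_0<\lambda_1$ belong to $\mathbb D\cap(0,1)$. Let $\alpha_1\ge\alpha_2\ge\cdots$ be a computable sequence of rationals in $[0,1]$ with limit $\alpha_*$, and put $r=\lambda_0^{1-\alpha_*}\lambda_1^{\alpha_*}$. From these data one can construct a program with 26 registers computing a map $f:\mathbb R^{12}\to\mathbb R^{12}$ such that:

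- $\|f(d)\|\le\lambda_1\|d\|$ and $\|f^k(d)\|=O(r^k)$ for every $d$;
- $\inf_k\|f^k(d)\|/r^k>0$ for some $d$.

*Proof of Theorem 2.* (i) Necessity is Lemma 1. For sufficiency, let $\rho_*\in(0,1)$ be upper semicomputable. Choose $\lambda_0\in\mathbb D\cap[63/64,1)$, then $j$ with $r=\rho_*^{1/j}>\lambda_0$, and then $\lambda_1\in\mathbb D\cap(r,1)$. The number
$$\alpha_*=\frac{\log(r/\lambda_0)}{\log(\lambda_1/\lambda_0)}\in(0,1)$$
is upper semicomputable.

Apply Lemma 4 and Theorem 1. Since $r\ge63/64$, Theorem 1(ii) gives $W_k=O(kr^k)$ on every trajectory. Since $W_k\ge\|d_k\|$, Theorem 1(i) gives a trajectory with $s(0)=0$ and rate exactly $r$. Taking $j$ copies of the word as the period yields the factor $\rho_*$.

(ii) With $\lambda_0$ as above, choose $j$ and then $\lambda_1$ so that $\lambda_0^j<\delta$ and $\lambda_1^j>1-\delta$. Given a Turing machine, let $\alpha_\ell=0$ if it halts within $\ell$ steps, and $\alpha_\ell=1$ otherwise. The same construction gives the factor $\lambda_0^j$ if the machine halts, and $\lambda_1^j$ if it does not. Distinguishing these would decide the halting problem. ∎

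*Proof of Lemma 4.* We build a stack machine, encode it by affine maps, and combine these into one continuous map.

*Step 1: A stack machine.* The machine has a finite control, five stacks holding infinite words, and real variables $\alpha,e\in[0,1]$. The variable $\alpha$ never changes. An instruction changes the control state. It may also push a specified symbol, pop a specified symbol, or add $\pm(\alpha-b)$ to $e$ for a specified bit $b$.

An instruction is unavailable if the symbol to be popped is not on top, or if $e$ would leave $[0,1]$. Several instructions may be available, and a run stops when none is.

*Claim.* There is such a machine that, for a given $\alpha$, has an infinite run from some configuration if and only if $\alpha\le\alpha_*$.

First define a *checker*. For $\ell=1,2,\dots$, it chooses a bit $b_\ell$, adds $\alpha-b_\ell$ to $e$, computes $\alpha_\ell$, and stops if
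$$b_1+\dots+b_\ell>\ell\alpha_\ell+1.$$
It is a Turing machine whose tape and state are kept on two stacks above bottom markers. Each of its steps is one of finitely many lists of instructions, and can be undone by the inverse instructions in reverse order.

Some bit is always available, and $|b_1+\dots+b_\ell-\ell\alpha|\le1$. If $\alpha\le\alpha_*$, a freshly started checker can therefore run forever. If $\alpha>\alpha_*$, then $\ell(\alpha-\alpha_\ell)>2$ for some $\ell$. In that case there is $N$ such that no freshly started checker makes $N$ steps.

The other three stacks are $P,Q,H$. The machine executes the following recursive procedure $\mathrm{Test}(P,Q)$.

1. Push a marker on $Q$. Push the markers and initial state of a fresh checker on the checker's stacks.
2. While the top of $P$ is 1: call $\mathrm{Test}(Q,P)$; move a 1 from $P$ to $Q$; make one checker step and push its name on $H$.
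3. While the top of $Q$ is 1: pop a name from $H$ and undo that step; move a 1 from $Q$ to $P$; call $\mathrm{Test}(Q,P)$; stop unless the top of $P$ is 1.
4. Pop the symbols pushed in line 1, and return.

A call pushes its line number on $H$ and exchanges the roles of $P$ and $Q$. A return pops a line number, exchanges the roles back, and resumes after the call in that line.

The *argument* of a call is the number of leading 1s on its first stack. By induction on $a$, a call with finite argument $a$ either stops, or makes $a$ checker steps and returns with all stacks and $e$ restored. Indeed, its subcalls all have smaller arguments. A call with infinite argument either stops or runs its checker forever. If $\alpha\le\alpha_*$, no call has to stop, and an infinite argument gives an infinite run.

Now suppose that $\alpha>\alpha_*$ and that an infinite run exists, from an arbitrary configuration. Every call made during this run has argument below $N$, and so returns.

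The run starts inside some invocation $I_0$. Its line 2 cannot repeat forever, since the arguments of its calls would grow. Its line 3 cannot repeat forever, since the arguments would be infinite. Hence $I_0$ returns to an invocation $I_1$, which for the same reasons returns to $I_2$, and so on.

Let $a_j$ be the number of leading 1s on the stack $Q$ of $I_j$ when $I_j$ resumes. This number is finite, because line 3 ends. If $I_j$ resumes in line 2, it adds a 1 to $Q$ and later moves all these 1s to $P$. If it resumes in line 3, it checks that $P$ has a leading 1 and then adds $a_j$ more. Its stack $P$ is the stack $Q$ of $I_{j+1}$, so in both cases $a_{j+1}\ge a_j+1$.

When $a_j\ge1$, however, $I_j$ makes a call with argument at least $a_j-1$. For large $j$ this contradicts the bound $N$, which proves the claim.

*Step 2: Affine encoding.* Add a variable $e'\in[0,1]$. Replace each instruction by two versions, marked with bits $b'=0,1$, that also add $\alpha-b'$ to $e'$. One of them always keeps $e'$ in $[0,1]$, so the claim is unaffected. In every run, the first $k$ marks sum to within $1$ of $k\alpha$.

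Label the symbols, control states and instructions by distinct nonnegative even integers below $B$, where $B$ is a power of $q$. Encode a stack $c_1c_2\cdots$ by $y=\sum_jc_jB^{-j}$. Pushing $c$ is then $y\mapsto(c+y)/B$, and popping $c$ is $y\mapsto By-c$.

Let $z\in[0,1]^{10}$ consist of the five stacks, the control label divided by $B$, the variables $\alpha,e,e'$, and a last stack listing the future instructions. Instruction $i$ acts by an affine map $T_i$ over $\mathbb D$, which also pops the label $i$ from $z_{10}$. Let $\Pi_i$ be the polytope of points $z\in[0,1]^{10}$ that have the control value required by $i$ and satisfy $T_iz\in[0,1]^{10}$.

Every infinite run gives a sequence
$$z_k\in\Pi_{i_k},\qquad z_{k+1}=T_{i_k}z_k.\tag{8}$$
Conversely, the instructions of any sequence (8) form a run with the same $\alpha$. By induction on nesting, a pop that matches an earlier push sees the value $(c+y)/B$ produced by that push. If it pops $c'$, then $y$ and $c+y-c'$ both lie in $[0,1]$. Since the labels are even, $c'=c$. The unmatched pops prescribe the initial contents of the stacks.

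*Step 3: A continuous map.* Write $d=(t,z,w)\in\mathbb R\times\mathbb R^{10}\times\mathbb R$. Make $T_i$ and the inequalities defining $\Pi_i$ homogeneous by multiplying their constants by $t$. Let $v_i$ be the sum of the positive parts of the violations of these inequalities, and put
$$E_i=|w|+2v_i,\qquad G_i=(t-E_i)_+.$$
If $G_i>0$, then $t>0$ and $-t/2<Bz_{10}-it<3t/2$. Since the labels are even, at most one $G_i$ is positive.

Let $\operatorname{clip}(y,G)=(y+G)_+-(y-G)_+-G$, applied coordinatewise, and let $b'(i)$ be the mark of instruction $i$. Define
$$f(d)=\sum_i\lambda_{b'(i)}\operatorname{clip}\big((t,\ T_i(t,z),\ 2E_i),\ G_i\big).$$
A program computes $f$ with 12 input registers, 12 output registers, and two registers for the current $E_i$ and $G_i$. Clearly $\|f(d)\|\le\lambda_1\|d\|$.

Consider an orbit that never reaches $0$. At each time $k$, some $G_{i_k}$ is positive, so $\phi_k=E_{i_k}/t_k$ lies in $[0,1)$. The definition of $f$ gives
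$$\phi_{k+1}\ge|w_{k+1}|/t_{k+1}\ge\min(2\phi_k,1).$$
This forces $\phi_k=0$ for all $k$. Hence $z_k/t_k$ satisfies (8), the clipping has no effect, and
$$\|d_k\|=t_k=t_0\prod_{j<k}\lambda_{b'(i_j)}.$$
Up to constant factors this equals $(\lambda_0^{1-\alpha}\lambda_1^\alpha)^k$, and $\alpha\le\alpha_*$ by the claim. This proves the upper bound. An infinite run with $\alpha=\alpha_*$, encoded with $t=1$ and $w=0$, gives the lower bound. ∎

## VI. Numerical Example

We illustrate the addition in Lemma 2 with $q=4$ and $\sigma=1$. The ceiling has state 1024, the sink has state 0, and all surpluses start at zero. The source pair has states $(64,0)$, so $X_l=64$. The helper is already raised above it. Direct substitution in (1) gives the following values.

| After | $x_{h^\pm}$ | $s_{h^\pm}$ | $x_{t^\pm}$ | $s_{t^\pm}$ |
|---|---|---|---|---|
| Start | (256, 256) | (0, 0) | (0, 0) | (0, 0) |
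| $l\Rightarrow h$ | (208, 192) | (48, 64) | (0, 0) | (0, 0) |
| Flush$(h)$, $h\Rightarrow-t$ | (220, 208) | (28, 28) | (0, 0) | (16, 12) |
| Flush$(t)$ | (227, 215) | (21, 21) | (4, 3) | (7, 7) |

The sink ends with surplus 7, and the total of all states and surpluses remains 1600. As predicted, $X_t=1=X_l/4^3$. A positive surplus never vanishes in finite time, but the surpluses within each pair have become exactly equal. This is what permits exact arithmetic.

## VII. Conclusions

With weights $1/q$, the surplus-based algorithm can be programmed through its topology alone. On periodic networks of any fixed size $n\ge4q+56$, its worst-case factors per period are exactly the upper semicomputable numbers in $(0,1)$. Upper bounds on the factor can therefore be improved indefinitely, but no general procedure can tell when they are close to the true value.

The networks constructed here have long periods, and their slowest trajectories start from special configurations. The results do not cover static digraphs, small networks, other fixed choices of weights, or the rate from typical initial states. The static case is a natural next question.

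## References

[1] K. Cai and H. Ishii, "Average consensus on arbitrary strongly connected digraphs with time-varying topologies," arXiv:1305.7182, 2013.

[2] K. Cai and H. Ishii, "Average consensus on general strongly connected digraphs," *Automatica*, vol. 48, no. 11, pp. 2750–2761, 2012.

[3] D. Kempe, A. Dobra, and J. Gehrke, "Gossip-based computation of aggregate information," in *Proc. IEEE FOCS*, 2003.

[4] A. Olshevsky and J. N. Tsitsiklis, "Convergence speed in distributed consensus and averaging," *SIAM Review*, vol. 53, no. 4, pp. 747–772, 2011.

[5] B. Gerencsér, "Computable convergence rate bound for ratio consensus algorithms," arXiv:2104.04802, 2021.

[6] B. Chazelle, "The dynamics of influence systems," in *Proc. IEEE FOCS*, 2012; arXiv:1204.3946.

[7] P. Koiran, M. Cosnard, and M. Garzon, "Computability with low-dimensional dynamical systems," *Theoret. Comput. Sci.*, vol. 132, 1994.

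[8] H. T. Siegelmann and E. D. Sontag, "On the computational power of neural nets," *J. Comput. System Sci.*, vol. 50, 1995.

[9] V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis, "The stability of saturated linear dynamical systems is undecidable," *J. Comput. System Sci.*, vol. 62, no. 3, pp. 442–462, 2001.

[10] O. Bournez, J. Cohen, and A. Wurm, "Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification," arXiv:2611.02840, 2026.

[11] P. K. Hooper, "The undecidability of the Turing machine immortality problem," *J. Symbolic Logic*, vol. 31, 1966.

[12] M. Hochman and T. Meyerovitch, "A characterization of the entropies of multidimensional shifts of finite type," *Ann. of Math.*, vol. 171, 2010.

[13] J.-C. Delvenne and V. D. Blondel, "Quasi-periodic configurations and undecidable dynamics for tilings, infinite words and Turing machines," *Theoret. Comput. Sci.*, vol. 319, 2004.

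[14] E. Jeandel, "Computability of the entropy of one-tape Turing machines," arXiv:1302.1170, 2013.
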